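\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath, amssymb, amsthm, hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Quaternion-valued harmonic means]{Quaternion-valued harmonic means and functions operating on multivariate exponential mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{60E10, 60E07, 60E15, 42A82, 26E60, 32A26}
\keywords{harmonic mean; exponential mixture; positive definite function; convolution power; Study determinant}

\begin{abstract}
Let $X$ be a random vector in $\R^d$ and let $G$ be an independent exponential variable.
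The characteristic function of $GX$ is given by the complex-valued harmonic means of the projections of $X$, and takes values in a closed disc with one boundary point removed.
For each fixed $d$, we determine the functions $g$, continuous on this set and holomorphic inside, which turn all these characteristic functions into positive definite functions.
They are those for which $g^{(n)}(1/u)$ is completely monotone in $u>1$ for $n=0,\dots,d-1$.
For Laplace transforms of non-negative vectors, the same classification holds with no regularity assumption on $g$.
It follows that $GX$ has convolution powers of every real order $r \ge d-1$, and that this bound cannot be lowered for general $X$.
The case $d=1$ is the Goldie--Steutel theorem.
We also find all finite linear inequalities between the integer convolution powers of the law of $GX$ which hold for every $X$.
The proof rests on an exact integral formula for harmonic means of quaternions.
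\end{abstract}

\maketitle

\section{Introduction}

Let $G$ be a standard exponential variable and let $X$ be an independent real random variable.
Then $GX$ is infinitely divisible, however irregular or heavy-tailed $X$ may be.
This is the theorem of Goldie \cite{Goldie} and Steutel \cite{Steutel}; see \cite[Chapter IV]{SvH} for $X$ of arbitrary sign.
It fails for random vectors.
If $X$ is uniform on the two standard basis vectors of the plane, then $GX$ lives on two half-axes and is not infinitely divisible.
This paper determines what replaces the theorem in dimension $d$.

The question concerns means.
Akaoka, Okamura and Otobe \cite{AOO} studied the complex-valued power means, that is, the quasi-arithmetic means with generator $(x+\alpha)^p$ and $\im\alpha\ge0$.
For a random vector $X$ in $\R^d$, $\xi\in\R^d$ and $-1\le p<0$, the mean of $\ip{\xi}{X}$ with $\alpha=i$ is
\[ M_p(\xi) := \left(E\left[(\ip{\xi}{X}+i)^p\right]\right)^{1/p}-i. \]
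It exists for every $X$.
The characteristic function of $GX$ is
\begin{equation}\label{eq:Phi}
\Phi_X(\xi) := E\left[\frac{1}{1-i\ip{\xi}{X}}\right] = \frac{1}{1-iM_{-1}(\xi)}.
\end{equation}
The Goldie--Steutel theorem says that, for $d=1$, all positive powers of \eqref{eq:Phi} are positive definite.
We ask more generally which functions of the harmonic mean are positive definite for every $X$ in $\R^d$.

The main result, Theorem \ref{thm:main}, answers this for holomorphic functions in every fixed dimension.
If $g$ is continuous on the common range of the functions \eqref{eq:Phi} and holomorphic inside, then $g\circ\Phi_X$ is positive definite for all $X$ exactly when
\begin{equation}\label{eq:criterion}
g(1/u),\ g'(1/u),\ \dots,\ g^{(d-1)}(1/u) \ \text{ are completely monotone in } u>1.
\end{equation}
The necessity of \eqref{eq:criterion} is easy.
For the sufficiency, we let both the shift $\alpha$ and the coefficients $\xi$ in the harmonic mean be {\it quaternions}, and we integrate over them.
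This gives an exact formula whose density is a Study determinant, and is therefore non-negative.

There are two applications.
First, $GX$ has an $r$-th convolution power for every $X$ in $\R^d$ if and only if $r>0$ is an integer or $r\ge d-1$.
We also settle this question when $G$ is replaced by a gamma variable of any shape, which covers all the means $M_p$ above.

Second, the classification has consequences for ordinary sums.
Let $S_k$ be the sum of $k$ independent copies of $GX$.
We find all finite linear inequalities between the probabilities $P(S_k\in A)$ which hold for all $X$ and all Borel sets $A\subset\R^d$.
We also show that, for $k\ge d+1$,
\[ P(S_k\in A)^2 \le \frac{k(k-d+2)}{(k+1)(k-d)}\, P(S_{k-1}\in A)\,P(S_{k+1}\in A), \]
and that the constant is the best possible.

Section \ref{sec:bkgd} explains the idea and reviews earlier work.
Section \ref{sec:op} states the classification and reduces it to a formula for finitely supported $X$.
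That formula is proved in Section \ref{sec:quat}.
Sections \ref{sec:power} and \ref{sec:walk} contain the two applications.

\section{Background}\label{sec:bkgd}

\subsection{Motivations}

Suppose that $d=1$.
If $X$ is Cauchy with complex parameter $\gamma$ (location plus $i$ times scale), then $M_{-1}(\xi)=\gamma\xi$ for $\xi>0$.
This identity underlies the estimators of \cite{AOO}.
It shows that $\exp(isM_{-1}(\xi))$ is the characteristic function of a Cauchy process at time $s$.
For any other real $X$, the same expression is still the characteristic function of a L\'evy process.
Stopping this process at an independent gamma time gives $\Phi_X^r$.
Thus the case $d=1$ of our classification is essentially classical; see \cite{SvH}.

For $d\ge2$ there is in general no such process.
The following example suggests what to look for instead.
Let $X$ be uniform on the standard basis $e_1,\dots,e_d$, and let $U_1,\dots,U_d$ be independent and uniform on the unit sphere of $\R^4$.
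For $x\in\R^4$,
\begin{equation}\label{eq:Lambda}
E\left[e^{2\ip{x}{U_1}}\right] = \Lambda(|x|^2), \qquad \Lambda(s):=\sum_{l=0}^\infty \frac{s^l}{l!\,(l+1)!}.
\end{equation}
The density $f_k$ of $S_k$ in the open orthant satisfies
\[ \sum_{k} \frac{(td)^k}{k!} f_k(y) = \prod_{j=1}^d te^{-y_j}\Lambda(ty_j)
= t^d e^{-\sum_j y_j}\, E\Big[\Lambda\Big(t\Big|\sum_j \sqrt{y_j}\,U_j\Big|^2\Big)\Big]. \]
Hence, up to explicit factors, $f_d(y),f_{d+1}(y),\dots$ are the moments of one non-negative random variable, and they can be interpolated to real orders.

Every $X$ with $m$ atoms is a linear image of a vector supported on the basis of $\R^m$.
The argument then gives a result depending on $m$, which is lost as $m\to\infty$.
The difficulty is to replace the number of atoms by the dimension.
The four-dimensional space in \eqref{eq:Lambda} points to the quaternions as the tool for this.

\subsection{Related works}

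\subsubsection{Mixtures and convolution powers}

Kristiansen \cite{Kristiansen} extended the Goldie--Steutel theorem to gamma variables of shape $2$, for scalar $X\ge0$.
Barndorff-Nielsen, Maejima and Sato \cite{BMS} studied a multivariate Goldie--Steutel--Bondesson class.
It is generated by convolutions of exponential mixtures each carried by one line, and consists of infinitely divisible laws.
Here the direction is mixed as well.

The set of orders that we obtain also occurs in Gindikin's theorem \cite{Gindikin}, as the set of possible degrees of freedom of a $d\times d$ Wishart matrix.
Scott and Sokal \cite{SS} found such sets for completely monotone {\it negative} powers of determinants and quadratic forms, and Wei \cite{Wei} treats negative powers of general hyperbolic polynomials.
Our results concern {\it positive} powers of sums of arbitrarily many reciprocals of affine functions.
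Products of Bessel functions, as in the example above, were used for a related positivity problem by Szeg\H{o} \cite{Szego}.

\subsubsection{Operating functions}

By Herz's theorem \cite{Herz}, the functions which operate on {\it all} characteristic functions are the series in $w$ and $\overline w$ with non-negative coefficients.
The holomorphic ones just form random sums, and the dimension plays no role.
Dimension does matter for functions applied entrywise to positive semidefinite matrices of a fixed size.
There Horn \cite{Horn}, following Loewner, showed that finitely many derivatives must be non-negative, and FitzGerald and Horn \cite{FH} found the admissible powers.
Our necessity argument is of the same kind.
We know of no earlier classification for exponential mixtures in any dimension $d\ge2$.

\subsubsection{Integral formulas}

Section \ref{sec:quat} uses the weighted integral formulas of Berndtsson and Andersson \cite{BA}, in the formalism of Andersson \cite{Andersson}.
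The Gaussian deformation used there is standard in equivariant localization \cite[Chapter 7]{BGV}.
What we add is the particular weight, built from quaternionic inversion.

\section{Operating functions}\label{sec:op}

We fix the notation.
Complex powers are principal, and measures are positive unless called signed.
A smooth function $f$ on an interval is {\it completely monotone} if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$.
By Bernstein's theorem, the completely monotone functions on $(1,\infty)$ are the convergent Laplace transforms of measures on $[0,\infty)$.
By Bochner's theorem, the continuous positive definite functions on $\R^d$ are the Fourier transforms of finite measures.

Let
\[ D:=\{w\in\C\setminus\{0\} : \re(1/w)\ge1\}. \]
This is the closed disc with diameter $[0,1]$, with the origin removed.
The function $\Phi_X$ takes values in $D$.
We write $\nu$ for the law of $GX$, and
\[ L_X(u):=E\left[\frac{1}{1+\ip{u}{X}}\right] \]
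for its Laplace transform.
We use $L_X$ either for $X$ and $u$ in $[0,\infty)^d$, or for bounded $X$ and small $u$.

For $w\in D$ and $s\ge0$, let $h_1(w,s):=e^{-s/w}$ and
\[ h_d(w,s):=\frac{w^{d-1}}{(d-2)!}\int_0^1(1-x)^{d-2}e^{-s/(wx)}\,dx, \qquad d\ge2. \]
Thus $h_d(\cdot,s)$ is obtained by integrating $h_1(\cdot,s)$ from the origin $d-1$ times.
It is jointly continuous, holomorphic in the interior of $D$, and
\begin{equation}\label{eq:hbound}
|h_d(w,s)|\le h_d(1,s)\le e^{-s}.
\end{equation}
The gamma and beta integrals give, for real $r>d-1$,
\begin{equation}\label{eq:mellin}
\int_0^\infty s^{r-d}h_d(w,s)\,ds=a_rw^r, \qquad a_r:=\frac{\Gamma(r-d+1)\Gamma(r-d+2)}{\Gamma(r+1)}.
\end{equation}

\begin{Thm}[classification]\label{thm:main}
Let $d\ge1$.
For a function $g:(0,1]\to\R$, the following are equivalent.\\
(i) $g$ extends to a continuous function on $D$ which is holomorphic in the interior, and $g\circ\Phi_X$ is positive definite for every random vector $X$ in $\R^d$.\\
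(ii) For every random vector $X$ in $[0,\infty)^d$, the function $g\circ L_X$ on $[0,\infty)^d$ is the Laplace transform of a finite measure on $[0,\infty)^d$.\\
(iii) $g$ is continuous on $(0,1]$ and smooth on $(0,1)$, and $u\mapsto g^{(n)}(1/u)$ is completely monotone on $(1,\infty)$ for $n=0,\dots,d-1$.\\
(iv) There are $c_0,\dots,c_{d-2}\ge0$ and a measure $\beta$ on $[0,\infty)$ with $\int h_d(1,s)\beta(ds)<\infty$ such that
\begin{equation}\label{eq:rep}
g(w)=\sum_{n=0}^{d-2}c_nw^n+\int_{[0,\infty)}h_d(w,s)\,\beta(ds).
\end{equation}
\end{Thm}

\begin{Rem}\label{rem:main}
(i) The representation \eqref{eq:rep} is unique, even among signed data for which the integral converges absolutely.
Indeed, $c_n=g^{(n)}(0+)/n!$, and $g^{(d-1)}(1/u)$ is the Laplace transform of $\beta$.\\
(ii) It is no restriction to assume that $g$ is real on $(0,1]$.
For symmetric $X$ the function $g\circ\Phi_X$ is even, so it is real if it is positive definite.
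Holomorphy is a restriction: $w\mapsto\overline w$ also preserves positive definiteness, and we do not classify such functions.\\
(iii) If $g$ satisfies the conditions for all $d$, then all its derivatives are non-negative on $(0,1)$.
It is then a power series with non-negative coefficients.
So only random sums survive in all dimensions.
\end{Rem}

The core of the proof is the following formula, which is established in Section \ref{sec:quat}.
Its point is that $n$ stops at $d$, whatever the number of atoms.

\begin{Prop}\label{prop:mixture}
Let $X$ be a random vector in $\R^d$ with finitely many values and $P(X=0)>0$.
Then there are measures $\rho_0,\dots,\rho_d$ on $[0,\infty)\times\R^d$ such that, for every integer $k\ge d$ and every Borel set $A$,
\begin{equation}\label{eq:mixture}
\nu^{*k}(A)=\sum_{n=0}^d\frac{k!}{(k-n)!\,(k-n+1)!}\int_{[0,\infty)\times A}s^{k-n}\,\rho_n(ds,dy).
\end{equation}
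\end{Prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
{\it (iv) implies (i).}
By \eqref{eq:hbound}, the formula \eqref{eq:rep} gives the required extension to $D$.
Integer powers of $\Phi_X$ are positive definite.
It is therefore enough to show that $h_d(\Phi_X,s)$ is positive definite for each $s\ge0$.
Positive definiteness is preserved by pointwise limits, and $\Phi_X$ depends continuously on the law of $X$ under weak convergence.
So we may assume that $X$ is as in Proposition \ref{prop:mixture}.

For $f\in L^1(e^{-s}ds)$, put $g_f(w):=\int_0^\infty h_d(w,s)f(s)\,ds$.
First let $f(s)=\sum_lb_ls^l$ be a polynomial which is non-negative on $[0,\infty)$.
By \eqref{eq:mellin}, $g_f\circ\Phi_X$ is the Fourier transform of the signed measure $\sum_lb_la_{l+d}\,\nu^{*(l+d)}$.
By \eqref{eq:mixture}, this signed measure gives $A$ the mass
\[ \sum_{n=0}^d\int_{[0,\infty)\times A}f_n(s)\,\rho_n(ds,dy), \qquad
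f_n(s):=\sum_l\frac{b_l\,l!\,(l+1)!\,s^{l+d-n}}{(l+d-n)!\,(l+d-n+1)!}. \]
We have $f_d=f$, and termwise integration gives
\[ f_{n-1}(s)=\int_0^s\left(1-\frac xs\right)f_n(x)\,dx, \qquad s>0. \]
Hence all the $f_n$ are non-negative, and $g_f\circ\Phi_X$ is positive definite.

Polynomials are dense in $L^2(e^{-s}ds)$.
By approximating $\sqrt f$, every non-negative $f\in L^1(e^{-s}ds)$ is an $L^1(e^{-s}ds)$-limit of squares of real polynomials.
By \eqref{eq:hbound}, $g_f\circ\Phi_X$ is positive definite for all such $f$.
Now take $f=\varepsilon^{-1}\mathbf 1_{[s,s+\varepsilon]}$ and let $\varepsilon\to+0$.

{\it (i) implies (ii).}
Each $w\in D$ is of the form $1/(1-i\gamma)$ with $\im\gamma\ge0$.
Then $w=\Phi_X(e_1)$ if the first coordinate of $X$ is Cauchy with parameter $\gamma$, or is the constant $\gamma$ when $\gamma$ is real.
Positive definiteness gives $|g(w)|\le g(1)$, so $g$ is bounded on $D$.

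Let $X$ and $u$ take values in $[0,\infty)^d$.
Let $\mu$ be the finite measure with Fourier transform $g\circ\Phi_X$, and let $\mu_u$ be its image under $y\mapsto\ip uy$.
The function
\[ F(\lambda):=g\left(E\left[(1+\lambda\ip uX)^{-1}\right]\right) \]
is bounded and continuous for $\re\lambda\ge0$.
It is holomorphic for $\re\lambda>0$, since there the expectation lies in the interior of $D$ unless it is identically $1$.
As $F(-it)=\int e^{itx}\mu_u(dx)$, the Poisson formula gives
\[ F(b-it)=\int_\R e^{itx-b|x|}\,\mu_u(dx), \qquad b>0. \]
The Cauchy--Riemann equation at $t=0$ reads $\int(x-|x|)e^{-b|x|}\mu_u(dx)=0$.
Hence $\mu_u$ is carried by $[0,\infty)$.
The choices $u=e_1,\dots,e_d$ show that $\mu$ is carried by $[0,\infty)^d$.
Finally, $g(L_X(u))=F(1)=\int e^{-\ip uy}\mu(dy)$.

{\it (ii) implies (iii).}
For $X=e_1$, we find that $g(1/(1+u))$, $u\ge0$, is the Laplace transform of a finite measure.
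This gives the regularity of $g$ and the case $n=0$.
Let $1\le n\le d-1$ and $0<\varepsilon<1$.
Let $X$ equal $e_1$ with probability $1-\varepsilon$, and each of $e_2,\dots,e_{n+1}$ with probability $\varepsilon/n$.
On $(0,\infty)^d$, the function
\[ (-1)^n\partial_2\cdots\partial_{n+1}(g\circ L_X)(u)=g^{(n)}(L_X(u))\prod_{j=2}^{n+1}\frac{\varepsilon/n}{(1+u_j)^2} \]
is the Laplace transform of a measure on $[0,\infty)^d$.
Setting $u_j=1$ for $j\ge2$, we see that
\[ u_1\mapsto g^{(n)}\left(\frac{1-\varepsilon}{1+u_1}+\frac\varepsilon2\right) \]
is completely monotone on $(0,\infty)$.
Let $\varepsilon\to+0$.

{\it (iii) implies (iv).}
By Bernstein's theorem, $g^{(d-1)}(w)=\int e^{-s/w}\beta(ds)$ on $(0,1)$ for some measure $\beta$.
For $n\le d-2$, the function $g^{(n)}$ is non-negative and non-decreasing, so $c_n:=g^{(n)}(0+)/n!$ exists and is non-negative.
Integrating $d-1$ times gives \eqref{eq:rep} on $(0,1)$.
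Monotone convergence as $w\to1-0$ gives it at $w=1$, together with the finiteness of the integral.
\end{proof}

\section{Quaternion-valued harmonic means}\label{sec:quat}

Let $v_0,\dots,v_m$ be non-zero vectors which span $\R^N$.
For $q=(a,b)\in\C^N\times\C^N$, put
\[ q_j=(q_{j1},q_{j2}):=(v_j^{\mathsf T}a,\ v_j^{\mathsf T}b)\in\C^2. \]
For $\eta=(\eta_1,\eta_2)\in\C^2\setminus\{0\}$, put
\[ B(\eta):=\frac1{|\eta|^4}\begin{pmatrix}\eta_1&-\overline\eta_2\\ \eta_2&\overline\eta_1\end{pmatrix}. \]
Outside the null set where some $q_j$ vanishes, we define
\[ H(q):=\sum_{j=0}^m\frac{q_j}{|q_j|^2}\in\C^2, \quad
Y(q):=\sum_{j=0}^m\frac{v_j}{|q_j|^2}\in\R^N, \quad
K(q):=\sum_{j=0}^mB(q_j)\otimes v_jv_j^{\mathsf T}. \]
If $\C^2$ is identified with the quaternions, then $H$ is the conjugate of $\sum_jq_j^{-1}$.
So, up to conjugation and a constant factor, it is the reciprocal of the harmonic mean of $q_0,\dots,q_m$.

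The $2N\times2N$ matrix $K$ has the block form
$\left(\begin{smallmatrix}K_1&-\overline K_2\\K_2&\overline K_1\end{smallmatrix}\right)$.
It commutes with the antilinear map $(a,b)\mapsto(-\overline b,\overline a)$, whose square is $-1$.
Its non-real eigenvalues therefore come in conjugate pairs, and its real eigenvalues have even algebraic multiplicity.
Thus $\det K\ge0$.
This is the familiar positivity of the Study determinant; see \cite{Aslaksen}.
Hence
\[ \sigma(dq):=\pi^{-2N}\,|q_0|^{-2}\det K(q)\,dq \]
is a positive measure, where $dq$ is the Lebesgue measure on $\C^{2N}$.

\begin{Thm}[integral formula]\label{thm:quat}
Let $u\in\R^N$ satisfy $z_j:=\ip u{v_j}>0$ for all $j$.
Let $\mathcal J$ be the family of sets $J\subset\{1,\dots,m\}$ such that $v_0$ and $(v_j)_{j\in J}$ together span $\R^N$.
Then, for $t>0$,
\begin{equation}\label{eq:quat}
\frac{e^{t/z_0}}{z_0^2}\sum_{J\in\mathcal J}\prod_{j\in J}\left(e^{t/z_j}-1\right)
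=t^{N-1}\int\Lambda\left(t|H|^2\right)e^{-\ip uY}\,d\sigma.
\end{equation}
\end{Thm}

We prepare two lemmas.
For $z\in\C$ with $\re z>0$, let
\[ \varphi_z(\eta):=\frac{\eta_1+\overline\eta_1-z}{|\eta|^2}, \qquad \eta\in\C^2\setminus\{0\}. \]
Then $\varphi_z(z,0)=1/z$.
Differentiation gives
\begin{equation}\label{eq:dbar}
\begin{pmatrix}\partial\varphi_z/\partial\overline\eta_1\\ \partial\varphi_z/\partial\overline\eta_2\end{pmatrix}
=\frac1{|\eta|^4}\begin{pmatrix}|\eta_2|^2-\eta_1(\eta_1-z)\\-\eta_2(\eta_1-z)-\overline\eta_1\eta_2\end{pmatrix}
=-B(\eta)\begin{pmatrix}\eta_1-z\\ \eta_2\end{pmatrix}.
\end{equation}
Moreover, both columns of $B$ define $\overline\partial$-closed forms:
\begin{equation}\label{eq:closed}
\overline\partial\left(B_{1\ell}\,d\overline\eta_1+B_{2\ell}\,d\overline\eta_2\right)=0, \qquad \ell=1,2.
\end{equation}
For $\ell=1$ the form is $-\overline\partial|\eta|^{-2}$.
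For $\ell=2$ the claim is
\[ \frac{\partial}{\partial\overline\eta_1}\frac{\overline\eta_1}{|\eta|^4}+\frac{\partial}{\partial\overline\eta_2}\frac{\overline\eta_2}{|\eta|^4}=\frac2{|\eta|^4}-\frac{2|\eta|^2}{|\eta|^6}=0. \]

Let $\zeta_1,\dots,\zeta_{2N}$ be the coordinates of $q=(a,b)$.
For a differential form $\psi$ on $\C^{2N}$, possibly of mixed degree, let $[\psi]$ be the coefficient of $\bigwedge_{k=1}^{2N}(d\overline\zeta_k\wedge d\zeta_k)$, and let
\[ \mathcal I(\psi):=\pi^{-2N}\int[\psi]\,dq. \]
For a $2\times2$ matrix $C$, put $\omega_j(C):=\sum_{k,\ell=1}^2C_{k\ell}\,d\overline q_{jk}\wedge dq_{j\ell}$.
Forms of even degree commute, and expanding the exponential gives
\begin{equation}\label{eq:det}
\Big[\exp\sum_j\omega_j(C_j)\Big]=\det\sum_jC_j\otimes v_jv_j^{\mathsf T}.
\end{equation}

We call a form {\it $j$-tame with constant $c$} if it is a sum of terms of bidegrees $(l,l)$, $l=0,1,2$, in $dq_{j1},dq_{j2},d\overline q_{j1},d\overline q_{j2}$, and the coefficients in bidegree $(l,l)$ are bounded by $c\,(1+|q_j|)^{-5l/2}$.
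We call $J\subset\{0,\dots,m\}$ {\it spanning} if $(v_j)_{j\in J}$ spans $\R^N$.

\begin{Lem}[domination]\label{lem:dom}
For $j\in J$, let $\psi_j$ be $j$-tame with constant $c$.
Then $[\bigwedge_{j\in J}\psi_j]$ is bounded in modulus by an integrable function which depends only on $c$ and $v_0,\dots,v_m$.
It vanishes if $J$ is not spanning.
\end{Lem}

\begin{proof}
The holomorphic differentials in a term of the product are
\[ \bigwedge_{j\in J_1}dq_{j1}\wedge\bigwedge_{j\in J_2}dq_{j2}, \qquad J_1,J_2\subset J. \]
The first group involves only $da$ and the second only $db$.
So the term contributes in top degree only if both $J_1$ and $J_2$ index bases of $\R^N$.
Its coefficient is then at most a constant times
\[ \prod_{j\in J_1}(1+|q_j|)^{-5/2}\prod_{j\in J_2}(1+|q_j|)^{-5/2}. \]
The variables $(q_j)_{j\in J_1}$ are linear coordinates on $\C^{2N}$, and $(1+|x|)^{-5}$ is integrable on $\R^4$.
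Hence the first product is in $L^2(dq)$.
So is the second, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{Lem}[localization]\label{lem:loc}
Let $z_0,\dots,z_m$ be any complex numbers with positive real parts, and put $\widetilde q_j:=q_j+(z_j,0)$.
Then
\begin{equation}\label{eq:loc}
\frac1{\pi^{2N}}\int e^{\sum_j\varphi_{z_j}(\widetilde q_j)}\det\Big(\sum_jB(\widetilde q_j)\otimes v_jv_j^{\mathsf T}\Big)\,dq
=\sum_{J\ \mathrm{spanning}}\ \prod_{j\in J}\left(e^{1/z_j}-1\right),
\end{equation}
and the integral converges absolutely.
\end{Lem}

\begin{proof}
Let $\iota$ be contraction with $\sum_k\zeta_k\,\partial/\partial\zeta_k$, and let $\nabla:=\overline\partial-\iota$.
This is an odd derivation with $\nabla^2=0$, and
\[ \iota\,\omega_j(C)=-\sum_{k,\ell}C_{k\ell}\,q_{j\ell}\,d\overline q_{jk}. \]
Put
\[ W_j:=\exp\big(\varphi_{z_j}(\widetilde q_j)+\omega_j(B(\widetilde q_j))\big). \]
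By \eqref{eq:dbar} and \eqref{eq:closed}, $\nabla$ annihilates the exponent.
Since $\re z_j>0$, the function $e^{\varphi_{z_j}}$ vanishes to infinite order at the origin.
Hence $W_j$ extends smoothly by zero across $\{\widetilde q_j=0\}$, and $\nabla W_j=0$ on all of $\C^{2N}$.
Its coefficients and their first derivatives are bounded.
At infinity, $\varphi_z(\eta)=O(|\eta|^{-1})$ and $B(\eta)=O(|\eta|^{-3})$.
Therefore
\begin{equation}\label{eq:decay}
\text{the coefficients of $W_j-1$ in bidegree $(l,l)$ are } O\left((1+|q_j|)^{-2l-1}\right).
\end{equation}
As $2l+1\ge5l/2$ for $l\le2$, the forms $W_j-1$ and $W_j$ are $j$-tame.

By \eqref{eq:det}, the left side of \eqref{eq:loc} is
\[ \mathcal I\Big(\bigwedge_{j=0}^mW_j\Big)=\sum_J\mathcal I(U_J), \qquad U_J:=\bigwedge_{j\in J}(W_j-1). \]
By Lemma \ref{lem:dom}, these integrals converge absolutely and only spanning sets contribute.
Fix a spanning $J$.
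Put
\[ \lambda:=\sum_{j\in J}(\overline q_{j1}\,dq_{j1}+\overline q_{j2}\,dq_{j2}), \qquad
T_\tau:=e^{\tau\nabla\lambda}=\bigwedge_{j\in J}\exp\left(-\tau|q_j|^2+\tau\omega_j(I_2)\right), \]
where $\tau>0$ and $I_2$ is the identity matrix.
Since $J$ is spanning, $T_\tau$ has Gaussian decay in every direction.
We have $\nabla U_J=\nabla T_\tau=0$, and so
\[ \frac d{d\tau}\,\mathcal I(U_J\wedge T_\tau)=\mathcal I\big(\nabla(U_J\wedge\lambda\wedge T_\tau)\big)=0. \]
Here $\iota$ produces no term of top degree, and the contribution of $\overline\partial$ vanishes by Stokes' theorem.

We compute this constant in two ways.
The dilation $q\mapsto q/\sqrt\tau$ preserves $\mathcal I$ and pulls $T_\tau$ back to $T_1$.
As $\tau\to\infty$, the pull-back of $U_J$ converges boundedly and pointwise to the scalar part of $U_J$ at $q=0$, which is $\prod_{j\in J}(e^{1/z_j}-1)$.
By \eqref{eq:det} and the Gaussian integral, $\mathcal I(T_1)=1$.
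Hence the constant is $\prod_{j\in J}(e^{1/z_j}-1)$.

On the other hand, $\tau^le^{-\tau|q_j|^2}=O((1+|q_j|)^{-2l})$ uniformly in $0<\tau\le1$.
Together with \eqref{eq:decay}, this shows that
\[ (W_j-1)\wedge\exp\left(-\tau|q_j|^2+\tau\omega_j(I_2)\right) \]
is $j$-tame with a constant independent of $\tau\in(0,1]$.
By Lemma \ref{lem:dom} and dominated convergence as $\tau\to+0$, the constant is also $\mathcal I(U_J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quat}]
Let $0<\varepsilon\le1$.
Apply Lemma \ref{lem:loc} to $z_0+i\varepsilon,z_1,\dots,z_m$, and replace the variable $a$ by $a-u$.
Then $\widetilde q_j=q_j$ for $j\ge1$, and $\widetilde q_0=q_0+(i\varepsilon,0)$.
The integrand of \eqref{eq:loc} becomes
\[ e^{-i\varepsilon/|\widetilde q_0|^2}\cdot e^{\sum_j\varphi_{z_j}(\widetilde q_j)}\det\Big(\sum_jB(\widetilde q_j)\otimes v_jv_j^{\mathsf T}\Big). \]
All factors except the first are real.
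We take imaginary parts in \eqref{eq:loc} and divide by $-\varepsilon$.
This replaces the first factor by $\varepsilon^{-1}\sin(\varepsilon/|\widetilde q_0|^2)$, which is at most $|\widetilde q_0|^{-2}$ in modulus and tends to $|q_0|^{-2}$.
The form $|\widetilde q_0|^{-2}W_0$ is $0$-tame uniformly in $\varepsilon$, because $e^{\varphi_{z_0}}$ vanishes to infinite order at the origin.
So Lemma \ref{lem:dom} allows us to let $\varepsilon\to+0$ under the integral.
On the right side we obtain minus the partial derivative with respect to $z_0$.

Let $H_1$ be the first coordinate of $H$.
Since $\sum_j\varphi_{z_j}(q_j)=2\re H_1-\ip uY$, we have shown that
\begin{equation}\label{eq:t1}
\int e^{2\re H_1-\ip uY}\,d\sigma=\frac{e^{1/z_0}}{z_0^2}\sum_{J\in\mathcal J}\prod_{j\in J}\left(e^{1/z_j}-1\right).
\end{equation}

The functions $H$, $Y$ and $K$ are homogeneous of degrees $-1$, $-2$ and $-3$.
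Hence the measure $\sigma$ is homogeneous of degree $-2-6N+4N=-2N-2$.
Replace $u$ by $u/t$ in \eqref{eq:t1}, and then $q$ by $q/\sqrt t$.
After division by $t^2$, we find that the left side of \eqref{eq:quat} equals
\[ t^{N-1}\int e^{2\sqrt t\,\re H_1-\ip uY}\,d\sigma. \]

Finally, let $R\in SU(2)$ act on $q$ by $R\otimes I_N$, so that each $q_j$ goes to $Rq_j$.
The matrix $|\eta|^3B(\eta)$ is the unique element of $SU(2)$ with first column $\eta/|\eta|$.
Hence $B(R\eta)=RB(\eta)$.
It follows that $\sigma$ and $Y$ are invariant, while $H$ goes to $RH$.
Under the Haar measure, $RH$ is uniform on the sphere of radius $|H|$ in $\C^2=\R^4$.
By \eqref{eq:Lambda} and Tonelli's theorem, averaging over $R$ replaces $e^{2\sqrt t\,\re H_1}$ by $\Lambda(t|H|^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mixture}]
Let $X$ take the values $x_0=0,x_1,\dots,x_m$ with probabilities $\mu_0,\dots,\mu_m>0$.
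Put $v_j:=(1,x_j)/\mu_j\in\R^{1+d}$.
For $u\in\R^d$ near the origin, the numbers $z_j:=\ip{(1,u)}{v_j}$ are positive, $z_0=1/\mu_0$, and $L_X(u)=\sum_j1/z_j$.
Hence
\[ e^{tL_X(u)}=e^{t/z_0}\sum_{J\subset\{1,\dots,m\}}\prod_{j\in J}\left(e^{t/z_j}-1\right). \]

Group the sets $J$ according to the subspace $V\subset\R^d$ spanned by $(x_j)_{j\in J}$.
These vectors span $V$ if and only if $v_0$ and $(v_j)_{j\in J}$ span $\R\oplus V$.
For each $V$ which occurs, apply Theorem \ref{thm:quat} in the Euclidean space $\R\oplus V$, to the vectors $v_j$ with $x_j\in V$ and to the orthogonal projection of $(1,u)$.
Here $N-1=\dim V$.
Denote the resulting objects by $\sigma_V$, $H_V$ and $Y_V=(Y_V',Y_V'')\in\R\oplus V$.
They do not depend on $u$ or $t$.

Let $\rho_n$ be the sum, over the subspaces $V$ of dimension $n$, of the images of $\mu_0^{-2}e^{-Y_V'}\sigma_V$ under $(|H_V|^2,Y_V'')$.
Then, for all $t>0$,
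\[ e^{tL_X(u)}=\sum_{n=0}^dt^n\int\Lambda(ts)\,e^{-\ip uy}\,\rho_n(ds,dy). \]
Expand $\Lambda$ by Tonelli's theorem and compare the coefficients of $t^k$.
The measures on the two sides of \eqref{eq:mixture} have the same finite Laplace transform near the origin, so they are equal.
\end{proof}

\section{Convolution powers and negative power means}\label{sec:power}

Let $G_\kappa$ be a gamma variable with shape $\kappa>0$ and scale $1$, independent of $X$.
The characteristic function of $G_\kappa X$ is $E[(1-i\ip\xi X)^{-\kappa}]$.
For $\kappa=-p\le1$, it equals $(1-iM_p(\xi))^p$.
We say that a law with characteristic function $\phi$ has an {\it $r$-th convolution power} if some characteristic function agrees with $\phi^r$ near the origin.

\begin{Thm}[multivariate Goldie--Steutel theorem]\label{thm:power}
Let $d\ge1$ and $\kappa,r>0$.
The law of $G_\kappa X$ has an $r$-th convolution power for every random vector $X$ in $\R^d$ if and only if either (a) $r$ is an integer, or (b) $\kappa\le1$ and $r\ge d-1$.
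In case (b), the principal power $\phi^r$ is a characteristic function on all of $\R^d$.
\end{Thm}

\begin{Cor}[power means]
Let $-1\le p<0$ and $\theta>0$.
The function $(1-iM_p(\xi))^{-\theta}$ is a characteristic function for every $X$ in $\R^d$ if and only if $\theta/|p|$ is an integer or $\theta\ge(d-1)|p|$.
\end{Cor}

This is the case $\kappa=|p|$, $r=\theta/|p|$ of the theorem.
The threshold decreases linearly from $d-1$ at the harmonic mean to $0$ in the limit of the geometric mean.

\begin{proof}[Proof of Theorem \ref{thm:power}]
Case (a) is clear.
Assume (b).
If $\kappa<1$, then $G_\kappa$ has the law of $G$ times an independent beta variable with parameters $(\kappa,1-\kappa)$.
Absorbing this factor into $X$, we may assume that $\kappa=1$.
For $g(w)=w^r$,
\[ g^{(n)}(1/u)=r(r-1)\cdots(r-n+1)\,u^{n-r}, \]
which is completely monotone for $n\le d-1\le r$.
So Theorem \ref{thm:main} applies.

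For the converse, let $r$ be a non-integer.
We use the fact that a characteristic function on $\R$ which is analytic near the origin is real-analytic on the whole line.

Suppose that $\kappa\le1$ and $r<d-1$.
Let $X$ be uniform on $e_1,\dots,e_d$, so that $\phi(\xi)=d^{-1}\sum_j(1-i\xi_j)^{-\kappa}$.
Suppose that a random vector $Z$ has characteristic function $\phi^r$ near the origin.
Then $Z$ has all moments.
Each coordinate of $G_\kappa X$ is non-negative, and is infinitely divisible by the case $d=1$.
Its $r$-th convolution power is therefore carried by $[0,\infty)$, and by analyticity it is the law of $Z_j$.
But for $k:=\lfloor r\rfloor+2\le d$, differentiation of $\phi^r$ gives
\[ E[Z_1\cdots Z_k]=r(r-1)\cdots(r-k+1)\,(\kappa/d)^k<0. \]
This is a contradiction.

Suppose that $\kappa>1$.
Let $X=\pm e_1$ with equal probabilities.
Then
\[ \phi(te_1)=(1+t^2)^{-\kappa/2}\cos(\kappa\arctan t), \]
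whose first positive zero $t_0=\tan(\pi/(2\kappa))$ is simple.
A characteristic function equal to $\phi(te_1)^r$ near $t=0$ is real-analytic, and so equals it on $[0,t_0)$.
It then vanishes at $t_0$ to the non-integer order $r$, which is impossible.
\end{proof}

\begin{Rem}
(i) For $d\ge2$, the vector $\pm e_1$ above is a linear image of a vector uniform on $e_1,e_2$.
So for $\kappa>1$ no non-integer order is admissible even if $X$ is required to lie in $[0,\infty)^d$.
In this sense Kristiansen's theorem \cite{Kristiansen} has no multivariate analogue.\\
(ii) For $\kappa<1$, all the functions of Theorem \ref{thm:main} operate on the laws of $G_\kappa X$.
In this range we have determined the operating powers, but not all operating functions.
\end{Rem}

\section{Inequalities for sums of exponential mixtures}\label{sec:walk}

Let $S_0=0$, and let $S_k$ be the sum of $k$ independent copies of $GX$.
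It is the position after $k$ flights of a particle with exponential flight times and independent velocities distributed as $X$.
Recall from \eqref{eq:mellin} that $a_k=(k-d)!\,(k-d+1)!/k!$ for integers $k\ge d$.

\begin{Thm}[linear inequalities]\label{thm:linear}
Let $c_0,c_1,\dots$ be real numbers, only finitely many of which are non-zero.
The inequality $\sum_kc_kP(S_k\in A)\ge0$ holds for every random vector $X$ in $\R^d$ and every Borel set $A$ if and only if
\[ c_0,\dots,c_{d-1}\ge0 \quad\text{and}\quad \sum_{k\ge d}\frac{c_k}{a_k}s^{k-d}\ge0 \ \text{ for all } s>0. \]
\end{Thm}

\begin{Thm}[moment property]\label{thm:moment}
Let $X$ be a random vector in $\R^d$ and let $A$ be a Borel set.\\
(i) There are finite measures $\nu_s$, $s\ge0$, independent of $A$ and $r$, such that
\[ a_r\,\nu^{*r}(A)=\int_0^\infty s^{r-d}\,\nu_s(A)\,ds \quad\text{for all real } r>d-1, \]
where $\nu^{*r}$ is the law with characteristic function $\Phi_X^r$.\\
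(ii) For every integer $k\ge d+1$,
\begin{equation}\label{eq:turan}
P(S_k\in A)^2\le C_k\,P(S_{k-1}\in A)\,P(S_{k+1}\in A), \qquad C_k:=\frac{k(k-d+2)}{(k+1)(k-d)}.
\end{equation}
No smaller constant works for all $X$ and $A$.
For $1\le k\le d$, no finite constant does.\\
(iii) For every integer $k\ge d+1$,
\[ |P(S_k\in A)-P(S_{k-1}\in A)|\le\frac12\sqrt{\frac{k+d}{(k+1)(k-d)}}\le\frac1{\sqrt{2(k-d)}}. \]
\end{Thm}

The measures $\nu_s$ take the place of the L\'evy process of Section \ref{sec:bkgd}.
By (iii), successive positions are close in total variation as soon as $k-d$ is large, uniformly in the dimension and in the law of the velocity.

\begin{proof}[Proof of Theorem \ref{thm:linear}]
The inequality holds for all $X$ and $A$ exactly when $g(w)=\sum_kc_kw^k$ satisfies Theorem \ref{thm:main} (i).
By \eqref{eq:mellin} and $h_d(w,0)=w^{d-1}/(d-1)!$, this polynomial has the form \eqref{eq:rep} with the signed measure
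\[ \beta(ds)=(d-1)!\,c_{d-1}\,\delta_0(ds)+\sum_{k\ge d}\frac{c_k}{a_k}s^{k-d}\,ds. \]
The assertion follows from Theorem \ref{thm:main} and Remark \ref{rem:main} (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moment}]
(i) By Theorem \ref{thm:main}, $h_d(\Phi_X,s)$ is the Fourier transform of a finite measure $\nu_s$ of mass at most $e^{-s}$.
The map $s\mapsto\nu_s$ is weakly continuous, hence measurable.
By \eqref{eq:mellin}, the two measures in the assertion have the same Fourier transform.

(ii) We have $C_k=a_{k-1}a_{k+1}/a_k^2$.
So \eqref{eq:turan} follows from (i) and the Cauchy--Schwarz inequality.
Suppose that it holds for all $X$ and $A$ with a constant $C>0$.
Then
\[ P(S_{k-1}\in A)-2C^{-1/2}P(S_k\in A)+P(S_{k+1}\in A)\ge0. \]
By Theorem \ref{thm:linear}, $1/a_{k-1}-2C^{-1/2}s/a_k+s^2/a_{k+1}\ge0$ for all $s>0$, which forces $C\ge C_k$.

If $1\le k\le d$, let $X$ be uniform on $e_1,\dots,e_d$, and let $A$ be the set of points with exactly $k$ non-zero coordinates.
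Then $P(S_{k-1}\in A)=0<P(S_k\in A)$.

(iii) Put $x:=P(S_k\in A)$ and $y:=P(S_{k-1}\in A)$.
Apply \eqref{eq:turan} to $A$ and to its complement.
If $y\in\{0,1\}$, this gives $x=y$.
Otherwise it gives
\[ 1+\frac{(x-y)^2}{y(1-y)}=\frac{x^2}y+\frac{(1-x)^2}{1-y}\le C_k=1+\frac{k+d}{(k+1)(k-d)}. \]
Since $y(1-y)\le1/4$ and $k+d\le2(k+1)$, both bounds follow.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AOO} Y. Akaoka, K. Okamura and Y. Otobe, Properties of complex-valued power means of random variables and their applications, arXiv:2207.09694.

\bibitem{Andersson} M. Andersson, Integral representation with weights I, Math. Ann. 326 (2003), 1--18.

\bibitem{Aslaksen} H. Aslaksen, Quaternionic determinants, Math. Intelligencer 18 (1996), no. 3, 57--65.

\bibitem{BMS} O. E. Barndorff-Nielsen, M. Maejima and K. Sato, Some classes of multivariate infinitely divisible distributions admitting stochastic integral representations, Bernoulli 12 (2006), 1--33.

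\bibitem{BGV} N. Berline, E. Getzler and M. Vergne, {\it Heat Kernels and Dirac Operators}, Springer, 1992.

\bibitem{BA} B. Berndtsson and M. Andersson, Henkin--Ramirez formulas with weight factors, Ann. Inst. Fourier 32 (1982), no. 3, 91--110.

\bibitem{FH} C. H. FitzGerald and R. A. Horn, On fractional Hadamard powers of positive definite matrices, J. Math. Anal. Appl. 61 (1977), 633--642.

\bibitem{Gindikin} S. G. Gindikin, Invariant generalized functions in homogeneous domains, Funct. Anal. Appl. 9 (1975), 50--52.

\bibitem{Goldie} C. Goldie, A class of infinitely divisible random variables, Proc. Cambridge Philos. Soc. 63 (1967), 1141--1143.

\bibitem{Herz} C. S. Herz, Fonctions op\'erant sur les fonctions d\'efinies-positives, Ann. Inst. Fourier 13 (1963), no. 1, 161--180.

\bibitem{Horn} R. A. Horn, The theory of infinitely divisible matrices and kernels, Trans. Amer. Math. Soc. 136 (1969), 269--286.

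\bibitem{Kristiansen} G. K. Kristiansen, A proof of Steutel's conjecture, Ann. Probab. 22 (1994), 442--452.

\bibitem{SS} A. D. Scott and A. D. Sokal, Complete monotonicity for inverse powers of some combinatorially defined polynomials, Acta Math. 213 (2014), 323--392.

\bibitem{Steutel} F. W. Steutel, Note on the infinite divisibility of exponential mixtures, Ann. Math. Statist. 38 (1967), 1303--1305.

\bibitem{SvH} F. W. Steutel and K. van Harn, {\it Infinite Divisibility of Probability Distributions on the Real Line}, Marcel Dekker, 2004.

\bibitem{Szego} G. Szeg\H{o}, \"Uber gewisse Potenzreihen mit lauter positiven Koeffizienten, Math. Z. 37 (1933), 674--688.

\bibitem{Wei} D. Wei, Riesz kernels of hyperbolic polynomials: positivity, admissible exponents and Jordan rigidity, arXiv:2609.31592.

\end{thebibliography}

\end{document}
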